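\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\Z{\mathscr Z}
\def\amax{\alpha_{\max}}
\def\bigO{\mathcal O}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Oscillation and active-set identification of derivative-free methods for bound-constrained problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
We ask whether the iterates of the derivative-free line search method of Brilli, Cristofari, Liuzzi and Lucidi converge when the objective function is quadratic. They need not. For every choice of the parameters, we construct a bound-constrained quadratic problem on which the method travels back and forth forever along a segment of global minimizers, from all starting points outside an arbitrarily thin boundary layer. Two strictly complementary bounds are never reached, so the finite identification theorem stated for the method is false without further hypotheses. Classical coordinate search oscillates too, from almost every starting point, on a bilinear problem with three variables. We then show that identification does hold for convex problems, in dimension two, and when no limit point is degenerate. Finally, we prove that truncating infeasible trial steps, instead of rejecting them, gives identification in all cases and convergence under the Kurdyka--{\L}ojasiewicz property. On quadratic problems, this lowers the number of iterations needed to reach accuracy $\epsilon$ from $\Theta(\epsilon^{-1})$ in the worst case to $\bigO(\log\epsilon^{-1})$.

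\bigskip
\noindent\textbf{MSC2000 subject classifications.} 90C56. 90C30. 90C20.

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{prob}
\begin{split}
&\min\ f(x)\\
&\ \ l_i\le x_i\le u_i,\qquad i=1,\dots,n,
\end{split}
\end{equation}
where $-\infty\le l_i<u_i\le+\infty$ and $f$ is smooth, but only its values can be computed.

Many methods for~\eqref{prob} sample $f$ along the coordinate directions, and they must decide what to do with a trial point that falls outside the box. One option is to \emph{reject} it, as in the direct-search methods of~\cite{GRVZ,LT99}. The other is to \emph{truncate} the step at the bound, as in~\cite{KLT,LS}. Rejection is convenient for a worst-case analysis, since every accepted step is then long. It is the choice made by Brilli, Cristofari, Liuzzi and Lucidi~\cite{BCLL}, who combine it with the extrapolation technique of~\cite{BKLL}. They obtain stationarity of all limit points and a bound of $\bigO(n^2\epsilon^{-2})$ function evaluations. They also state that the strictly complementary bounds of every limit point are identified in finitely many iterations~\cite[Theorem~8]{BCLL}, whether or not the iterates converge, and they study the set $X^\star$ of limit points. Other identification results in the derivative-free setting, such as~\cite{LMZ,LT10}, concern estimates of the active set.

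This leads us to ask whether $X^\star$ can contain more than one point when $f$ is a simple function. The literature suggests that it cannot. Descent methods typically converge on analytic and semialgebraic problems by the Kurdyka--{\L}ojasiewicz (KL) inequality~\cite{AMA,ABS,BST}, and gradient projection converges linearly even on non-convex quadratic problems~\cite{LuoTseng}. The known examples of non-convergence for exact coordinate minimization~\cite{Powell}, pattern search~\cite{Audet} and the Frank--Wolfe method~\cite{BCP} use specially constructed non-polynomial functions.

We show that rejection breaks this pattern. A variable that is closer to its bound than the current stepsize cannot move toward the bound. If its multiplier is positive, the leftover distance perturbs $f$ to first order in the stepsize, which is enough to push the other variables over a fixed distance. This can happen again at every scale. Our contributions are the following.

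\begin{itemize}
\item We prove that the method of~\cite{BCLL} can oscillate forever on a quadratic problem without ever reaching two strictly complementary bounds. This disproves~\cite[Theorem~8(ii)]{BCLL}. Three variables suffice for a standard choice of the parameters (Theorem~\ref{th:three}). With six variables, the failure can be produced for every choice of the parameters and from all starting points away from the boundary (Theorem~\ref{th:six}). For coordinate search without extrapolation, oscillation occurs from almost every starting point of a bilinear problem (Theorem~\ref{th:ds}). We know of no earlier example of non-convergence of these methods with a polynomial objective on a bounded box.

\item We show that the identification statement of~\cite{BCLL} holds for every variable that is degenerate at no limit point. This covers convergent sequences, convex problems and all problems with $n\le2$ (Theorem~\ref{th:idR}), so three is the smallest dimension in which it fails. We also show that the method needs $\bigO(\epsilon^{-1})$ iterations on every KL problem (Theorem~\ref{th:slow}), an order that is attained by our quadratic examples.

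\item We analyze a variant with truncation. It identifies the strictly complementary bounds in all cases, and the number of iterations at which a nearby bound with multiplier at least $\zeta$ is missed is $\bigO(\zeta^{-2})$, with no convexity assumption and no explicit dependence on $n$ (Theorem~\ref{th:idT}). The variant keeps the evaluation bound of~\cite{BCLL} (Theorem~\ref{th:wcc}). Its iterates converge on KL problems, at a linear rate on quadratic ones (Theorem~\ref{th:conv}).
\end{itemize}

\subsection{Notations}
We write $[l,u]$ for the feasible set, $e_i$ for the $i$th coordinate vector and $\|\cdot\|$ for the Euclidean norm. For $x\in[l,u]$, let $\amax(x,d)=\sup\{\alpha\ge0: x+\alpha d\in[l,u]\}$ and
\[
\chi(x)=\max\{-\nabla f(x)^\top d:\ x+d\in[l,u],\ \|d\|\le1\}.
\]
We denote by $\pi(x)$ the projection of $-\nabla f(x)$ onto the cone of feasible directions at $x$, so that $\chi(x)\le\|\pi(x)\|$. A point $x$ is \emph{stationary} if $\chi(x)=0$ or, equivalently, $\pi(x)=0$. For such a point, let
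\[
\Z(x)=\{i: x_i\in\{l_i,u_i\}\},\qquad \Z^+(x)=\{i\in\Z(x):\nabla_if(x)\ne0\}.
\]
The indices in $\Z^+(x)$ are \emph{strictly complementary} and those in $\Z(x)\setminus\Z^+(x)$ are \emph{degenerate} at $x$. The point is \emph{non-degenerate} if $\Z(x)=\Z^+(x)$.

Section~\ref{sec:alg} describes the method and its variant. Section~\ref{sec:osc} contains the counterexamples. Identification is studied in Section~\ref{sec:id}, and convergence and complexity in Section~\ref{sec:conv}. Section~\ref{sec:end} concludes the paper.

\section{The algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} performs one line search per coordinate at each iteration. The line search, given in Algorithm~\ref{alg:ls}, chooses its first trial stepsize by rule~R (rejection) or by rule~T (truncation). We call \emph{test} each check of a sufficient decrease inequality in Algorithm~\ref{alg:ls}. Thus, a test compares two feasible points, and it is passed if $f$ decreases by at least $\gamma$ times their squared distance.

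\begin{algorithm}[ht]
\caption{Derivative-free line search algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{given} $x_0\in[l,u]$, $\theta,\delta\in(0,1)$, $\gamma>0$, $c\in(0,1]$, $\tilde\alpha_0^1,\dots,\tilde\alpha_0^n>0$
\For{$k=0,1,\dots$}
\State set $\Delta_k=\max_i\tilde\alpha_k^i$ and $y_k^1=x_k$
\For{$i=1,\dots,n$}
\State set $\nu_k^i=\max\{\tilde\alpha_k^i,c\Delta_k\}$
\State set $(d_k^i,\alpha_k^i)=\texttt{line search}(y_k^i,i,\nu_k^i)$ and $y_k^{i+1}=y_k^i+\alpha_k^id_k^i$
\EndFor
\State set $x_{k+1}=y_k^{n+1}$
\If{$\alpha_k^j\ge\nu_k^j$ for some $j$} \Comment{successful iteration}
\State set $\tilde\alpha_{k+1}^i=\max\{\alpha_k^i,\nu_k^i\}$ for all $i$
\Else \Comment{unsuccessful iteration}
\State set $\tilde\alpha_{k+1}^i=\theta\nu_k^i$ for all $i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{line search}$(x,i,\nu)$}\label{alg:ls}
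\begin{algorithmic}[1]
\For{$d=-e_i,\ e_i$}
\State set $\amax=\amax(x,d)$
\State set $\alpha=\nu$ (rule R) or $\alpha=\min\{\nu,\amax\}$ (rule T)
\If{$0<\alpha\le\amax$ and $f(x+\alpha d)\le f(x)-\gamma\alpha^2$}
\State set $\omega=\min\{\alpha/\delta,\amax\}$
\While{$\alpha<\amax$ and $f(x+\omega d)\le f(x+\alpha d)-\gamma(\omega-\alpha)^2$} \Comment{extrapolation}
\State set $\alpha=\omega$ and $\omega=\min\{\alpha/\delta,\amax\}$
\EndWhile
\State \textbf{return} $(d,\alpha)$
\EndIf
\EndFor
\State \textbf{return} $(e_i,0)$
\end{algorithmic}
\end{algorithm}

Under rule~R, each $\alpha_k^i$ is either zero or at least $\nu_k^i$. An iteration is then successful if and only if $x_{k+1}\ne x_k$, and the scheme is exactly Algorithms~1--2 of~\cite{BCLL}.

Rule~T takes its first trial stepsize from~\cite{LS}. In our variant, a step shorter than $\nu_k^i$ is performed, but it is ignored in the stepsize update. This is what preserves the worst-case bounds.

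\section{Oscillation on quadratic problems}\label{sec:osc}

\subsection{Assumptions and preliminary results}
The following assumption is in force in the whole paper.

\begin{assumption}\label{ass}
The function $f$ is continuously differentiable on $\R^n$, its gradient is Lipschitz continuous on $[l,u]$ with constant $L>0$, and $\mathcal L^0=\{x\in[l,u]:f(x)\le f(x_0)\}$ is bounded.
\end{assumption}

We denote by $f_{\min}$ the minimum of $f$ and by $M_g$ the maximum of $\|\nabla f\|$ on $\mathcal L^0$. All accepted points belong to $\mathcal L^0$, so every line search terminates. Let
\[
\gamma_1=\gamma\delta^2(1-\delta)^2,\qquad \eta=\frac{\gamma_1c^2}{2},\qquad c_1=\eta(1-\theta^2),\qquad c_2=\frac{\gamma+2L}{\delta},
\]
and
\[
\Phi_k=f(x_k)+\eta\Delta_k^2,\qquad r_k=\bigl(\Delta_k^2+\|x_{k+1}-x_k\|^2\bigr)^{1/2}.
\]
The potential $\Phi_k$ comes from~\cite{BCLL,BKLL}. The next lemma adapts~\cite[Theorem~3]{BCLL} so as to cover both rules.

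\begin{lemma}\label{lem:phi}
Under either rule, $\Delta_{k+1}\le r_k$ and $\Phi_k-\Phi_{k+1}\ge c_1r_k^2$ for all $k$. Hence,
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty r_k^2\le\frac{\Phi_0-f_{\min}}{c_1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $0=\beta_0<\beta_1<\dots<\beta_h=\alpha$ be the stepsizes accepted in a line search. If $h=1$, then $f$ decreases by at least $\gamma\alpha^2$. If $h\ge2$, then $\beta_{h-1}\ge\delta\alpha$ and $\beta_{h-2}\le\delta\beta_{h-1}$, so $f$ decreases by at least $\gamma(\beta_{h-1}-\beta_{h-2})^2\ge\gamma_1\alpha^2$. Summing over the coordinates gives
\[
f(x_k)-f(x_{k+1})\ge\gamma_1\|x_{k+1}-x_k\|^2.
\]
If $k$ is unsuccessful, then $\Delta_{k+1}=\theta\Delta_k$ and both claims follow. Otherwise, $\Delta_{k+1}=\max\{\Delta_k,\max_i\alpha_k^i\}\le r_k$ and $\max_i\alpha_k^i\ge c\Delta_k$. Therefore $\|x_{k+1}-x_k\|\ge c\Delta_{k+1}$, and
\[
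\Phi_k-\Phi_{k+1}\ge\frac{\gamma_1}{2}\|x_{k+1}-x_k\|^2+\eta\Delta_k^2\ge c_1r_k^2. \qedhere
\]
\end{proof}

The difference between the two rules is captured by the following notion.

\begin{definition}
Variable $i$ is \emph{blocked} at iteration $k$ along $d\in\{\pm e_i\}$ if $-\nabla f(x_{k+1})^\top d>c_2r_k$ and $\amax(x_{k+1},d)>0$.
\end{definition}

\begin{lemma}\label{lem:block}
Under rule~T, no variable is ever blocked. Under rule~R, if variable $i$ is blocked at iteration $k$ along $d$, then $(x_{k+1})_i=(x_k)_i$ and $\amax(x_{k+1},d)<\nu_k^i\le r_k$.
\end{lemma}

\begin{proof}
Let variable $i$ be blocked along $d$. The points examined by the $i$th line search span a feasible segment that lies within distance $r_k/\delta$ of $y_k^i$, hence within distance $2r_k/\delta$ of $x_{k+1}$. At every point $\xi$ of this segment,
\[
-\nabla f(\xi)^\top d>c_2r_k-2Lr_k/\delta=\gamma r_k/\delta.
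\]
Each test compares two points at distance at most $r_k/\delta$. So, all tests along $-d$ fail and all tests along $d$ are passed. If a test along $d$ were performed, the line search would end at the bound, contradicting $\amax(x_{k+1},d)>0$. Hence, no such test is performed and $\alpha_k^i=0$. Since $\amax(y_k^i,d)=\amax(x_{k+1},d)>0$, this is possible only under rule~R with $\amax(y_k^i,d)<\nu_k^i$.
\end{proof}

Let $X^\star$ be the set of limit points of $\{x_k\}$ and let $f^*=\lim_kf(x_k)$.

\begin{proposition}\label{prop:limit}
Under either rule,
\begin{equation}\label{eq:chi}
\chi(x_{k+1})\le\sqrt n\,(c_2+M_g)\,r_k\qquad\text{for all }k.
\end{equation}
Moreover, $X^\star$ is a non-empty, compact and connected set of stationary points, on which $f=f^*$.
\end{proposition}

\begin{proof}
Let $x_{k+1}+d\in[l,u]$ and $\|d\|\le1$. By Lemma~\ref{lem:block}, for each $i$ we have either $-\nabla_if(x_{k+1})d_i\le c_2r_k|d_i|$ or $|d_i|\le r_k$. Summing over $i$ gives~\eqref{eq:chi}. Since $r_k\to0$ by~\eqref{eq:sum} and $\chi$ is continuous, all limit points are stationary. Finally, the limit points of a bounded sequence with vanishing steps form a compact connected set (Ostrowski's theorem).
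\end{proof}

Theorem~8(ii) of~\cite{BCLL} asserts that rule~R has the following property.
\begin{itemize}
\item[(I)] If a subsequence $\{x_k\}_K$ converges to $x^*$, then $(x_{k+1})_i=x_i^*$ for all $i\in\Z^+(x^*)$ and all sufficiently large $k\in K$.
\end{itemize}

\subsection{The line search method}
We begin with an example that can be followed by hand.

\begin{theorem}\label{th:three}
Let $\theta=\delta=1/2$, $c=1$ and $\gamma>0$. Apply Algorithm~\ref{alg:main} with rule~R to
\[
f(p,s,t)=\gamma\Bigl[\tfrac34(s^2+t^2)+4sp+4t(1-p)\Bigr]\quad\text{on }[0,1]^3,
\]
with $x_0=(1,1/3,1/6)$ and $\tilde\alpha_0^i=1/2$ for all $i$. Then $X^\star=[0,1]\times\{0\}\times\{0\}$, while $s>0$ and $t>0$ at all iterates. In particular, property~(I) fails.
\end{theorem}

\begin{proof}
Since $c=1$, we have $\nu_k^i=\Delta_k$ for all $i$. We split the run into phases $j=0,1,\dots$ and set $\sigma_j=2^{-j-2}$. We claim that phase $j$ starts with $\Delta_k=2\sigma_j$ at the point
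\[
\bigl(1,\tfrac43\sigma_j,\tfrac23\sigma_j\bigr)\ \text{ if $j$ is even},\qquad
\bigl(0,\tfrac23\sigma_j,\tfrac43\sigma_j\bigr)\ \text{ if $j$ is odd}.
\]
This holds for $j=0$. Let $j$ be even and write $\sigma=\sigma_j$.

Increasing $s$ or $t$ always increases $f$, and decreasing them is infeasible while $\Delta_k\ge2\sigma$. During this time, $f$ is affine in $p$ with slope $8\gamma\sigma/3$. So, a test on $p$ is passed if and only if it decreases $p$ by at most $8\sigma/3$.

Suppose that $\Delta_k=2\sigma$ and that $p$ is a positive multiple of $4\sigma$, as at the start of the phase. The line search accepts the stepsizes $2\sigma$ and $4\sigma$. Then, either it has reached the bound or it tests $8\sigma$ and fails. The next iteration uses the stepsize $4\sigma$, is unsuccessful, and restores the stepsize $2\sigma$. This pattern repeats until $p=0$. The iteration with stepsize $2\sigma$ is then unsuccessful too, and the stepsize becomes $\sigma$.

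In the following iteration, $p$ stays at zero and $t=2\sigma/3$ cannot decrease. The variable $s$ moves from $4\sigma/3$ to $\sigma/3$, since $f$ decreases by $\frac54\gamma\sigma^2$. The extrapolation tests $s=0$ and fails, because the further decrease is only $\frac34\gamma(\sigma/3)^2$. We arrive at $(0,\sigma/3,2\sigma/3)$ with stepsize $\sigma=2\sigma_{j+1}$, as claimed. For odd $j$, the same argument applies with $(p,s,t)$ replaced by $(1-p,t,s)$.

Thus, $s$ and $t$ are positive and tend to zero, while $p$ crosses $[0,1]$ in every phase with vanishing steps. At a limit point $(p,0,0)$ with $0<p<1$, the partial derivatives with respect to $s$ and $t$ are $4\gamma p>0$ and $4\gamma(1-p)>0$. Hence, (I) fails.
\end{proof}

\begin{remark}
The proof of~\cite[Theorem~8]{BCLL} deduces from the size of $\nabla_if$ that the first trial step toward the bound is accepted. That step must also be feasible, and the case $0<(y_k^i)_i-l_i<\nu_k^i$ is not covered. The assumptions of~\cite{BCLL} on the behavior of $f$ outside the box do not exclude our examples: we can multiply $f$ by a smooth compactly supported function equal to one near $[l,u]$ without changing the run.
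\end{remark}

The above example uses particular parameters and a particular starting point. We remove these two restrictions in turn. For the first one, we add a variable $z$ that follows $p$ and prevents any extrapolation from being accepted, so that $\delta$ and $c$ play no role.

Given $\theta\in(0,1)$, fix an integer $m\ge2$ such that $\rho=\theta^m$ satisfies $\rho\le1/4$ and $\rho^2<1-\theta$. Let
\[
C=\frac{(4-\theta)(1+\rho)}{\theta},\qquad A=\frac{2C}{\rho\theta},\qquad \sigma_j=\rho^{j+1},\qquad a_j=\frac{\sigma_j}{1-\rho^2}.
\]
Then,
\begin{equation}\label{eq:a}
a_{j+1}<\sigma_j<a_j<\frac{\sigma_j}{\theta},\qquad a_j-\sigma_j=a_{j+2},\qquad C(a_j-a_{j+1})=(4-\theta)\frac{\sigma_j}{\theta}.
\end{equation}
On the box $B=[0,a_0]\times[0,a_1]\times[0,1]^2$, define the non-negative function
\[
q(s,t,p,z)=A(s^2-st+t^2)+C\bigl(sp+t(1-p)\bigr)+2(p-z)^2.
\]

\begin{proposition}\label{prop:four}
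Let $\theta,\delta,\gamma,c$ be arbitrary. Apply Algorithm~\ref{alg:main} with rule~R to $f=\gamma q$ on $B$, with $x_0=(a_0,a_1,1,1)$ and $\tilde\alpha_0^i=1$ for all $i$. Then no extrapolation is accepted, all iterates satisfy $s>0$, $t>0$ and $p=z$, and
\[
X^\star=\{(0,0,p,p):0\le p\le1\}.
\]
Moreover, there exists $\kappa>0$ such that $\chi(x_k)\ge f(x_k)\ge\kappa/(k+1)$ for all $k$.
\end{proposition}

\begin{proof}
A test is passed if and only if $q$ decreases by at least the squared length of the move. As long as no extrapolation is accepted, all the $\nu_k^i$ have a common value $\nu$. It is unchanged by a successful iteration and multiplied by $\theta$ otherwise.

We claim that phase $j$ starts with $\nu=\sigma_j\theta^{-m}$, $p=z$, and
\[
(s,t)=(a_j,a_{j+1})\ \text{ if $j$ is even},\qquad (s,t)=(a_{j+1},a_j)\ \text{ if $j$ is odd}.
\]
This holds for $j=0$. Let $j$ be even and write $\sigma=\sigma_j$, $a=a_j$. We use two observations, valid for $\nu\ge\sigma$.
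\begin{itemize}
\item[(a)] Let $t=\rho a$ and $s\le a$. Decreasing $t$ by $\nu$ is infeasible by~\eqref{eq:a}. Increasing it changes $q$ by $\nu[A(2t+\nu-s)+C(1-p)]$, which is positive because $2t+\nu-s\ge(2\rho-\rho^2)a$. So, $t$ does not move. If $s=a$, then increasing $s$ increases $q$, and decreasing $s$ is infeasible when $\nu\ge\sigma/\theta$.
\item[(b)] Let $p=z$. Moving $z$ increases $q$. Moving $p$ by $\pm\nu$ changes $q$ by $\pm C(s-t)\nu+2\nu^2$. So, a feasible move of $p$ is accepted if and only if its sign is that of $t-s$ and $C|s-t|\ge3\nu$.
\end{itemize}
Note also that $(4-\theta)\theta<3$. The phase has three stages.

\emph{Stage 1: $\nu\ge\sigma/\theta^2$.} By~\eqref{eq:a}, $C(s-t)\le(4-\theta)\theta\nu<3\nu$. No variable moves, and $\nu$ is reduced until it equals $\sigma/\theta$.

\emph{Stage 2: $\nu=\sigma/\theta$.} The variables $s$ and $t$ do not move, and $3\nu<C(s-t)<4\nu$. If $p\ge\nu$, then $p$ decreases by $\nu$. An extrapolation to $\omega>\nu$ would change $q$ by
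\[
(\omega-\nu)\bigl[2(\omega+\nu)-C(s-t)\bigr]>0,
\]
so it fails. Next, $z$ decreases by $\nu$, which reduces $q$ by $2\nu^2$. Any other test on $z$ increases $q$. Thus, $p=z$ again. This is repeated until $p<\sigma/\theta$, and then an unsuccessful iteration occurs.

\emph{Stage 3: $\nu=\sigma$.} Moving $s$ from $a$ to $a-\sigma=\rho^2a$ reduces $q$ by
\[
\sigma\bigl[Aa(1-\rho+\rho^2)+Cp\bigr]\ge\tfrac34A\sigma^2>\sigma^2,
\]
so this move is accepted. A further move to any $s'\in[0,\rho^2a)$ would reduce $q$ by
\[
(\rho^2a-s')\bigl[A(\rho^2a+s'-\rho a)+Cp\bigr].
\]
Since $\rho\le1/4$ and $p<a/\theta$, the term in square brackets is less than $-A\rho a/2+Ca/\theta=0$. So, the extrapolation fails. After the move of $s$, we have
\[
C|s-t|=\rho(4-\theta)\sigma/\theta\le(4-\theta)\theta\nu<3\nu,
\]
so $p$ and $z$ do not move. The iteration ends with $(s,t)=(a_{j+2},a_{j+1})$ and $\nu=\sigma_{j+1}\theta^{-m}$, as claimed.

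The function $q$ is invariant under $(s,t,p,z)\mapsto(t,s,1-p,1-z)$. The above argument does not depend on the upper bounds of $s$ and $t$, on which of these two variables is explored first, or on the order of the two signs. Therefore, it also covers odd $j$, and the description of $X^\star$ follows.

For large $j$, phase $j$ moves $p$ by at least $1/2$, so it has at least $\theta/(2\sigma_j)$ iterations. If iteration $k$ belongs to phase $j+1$, then
\[
q(x_k)\ge C\min\{s,t\}\ge C\rho^2\sigma_j\ge\frac{C\rho^2\theta}{2k}.
\]
Since $q(x_k)>0$ for all $k$, we get the lower bound on $f(x_k)$. Finally, $d=(-s,-t,0,0)$ is admissible in the definition of $\chi(x_k)$, and $p=z$ gives $-\nabla q(x_k)^\top d\ge q(x_k)$.
\end{proof}

To remove the restriction on the starting point, we use the extrapolation itself. Two more variables make it send all starting points to the same vertex, with the same stepsizes.

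\begin{theorem}\label{th:six}
For all $\theta,\delta\in(0,1)$, $\gamma>0$ and $c\in(0,1]$, there is a bounded box $[l,u]\subset\R^6$ with the following property. For every $\mu>0$, there is a quadratic function $f$ such that, whenever
\[
l_i+\mu\le(x_0)_i\le u_i-\mu\quad\text{and}\quad\tilde\alpha_0^i\le\mu,\qquad i=1,\dots,6,
\]
the sequence produced by Algorithm~\ref{alg:main} with rule~R satisfies:
\begin{itemize}
\item[(i)] $X^\star$ is a segment of positive length made of global minimizers;
\item[(ii)] every $x^*\in X^\star$ other than the two endpoints is non-degenerate and has $1,2\in\Z^+(x^*)$, but $(x_k)_1\ne x_1^*$ and $(x_k)_2\ne x_2^*$ for all $k$;
\item[(iii)] $\chi(x_k)\ge f(x_k)-f_{\min}\ge\kappa/k$ for some $\kappa>0$ and all $k\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $W=1/c$, $[l,u]=B\times[0,W]\times[0,1]$ and $x=(s,t,p,z,w,v)$. We may assume $\mu\le1/2$. Choose $M$ such that $M\mu\ge W+\max_B\|\nabla q\|_\infty$, and define
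\[
f(x)=\gamma\Bigl[q(s,t,p,z)+Mw\bigl(\ell(x)+\mu-2v\bigr)+(2M+1)Wv\Bigr],\qquad \ell(x)=\sum_{i=1}^4(u_i-x_i).
\]
Then $f\ge0$ on $[l,u]$, and $f=\gamma q$ when $w=v=0$. Moreover, on $[l,u]$,
\[
\begin{array}{ll}
\nabla_if\le-\gamma W,\ \ i=1,\dots,4,\quad & \text{if } w\ge\mu,\\
\nabla_5f\le-\gamma W & \text{if } \ell(x)=0 \text{ and } v\ge\mu,\\
\nabla_5f\ge\gamma W & \text{if } v=0,\\
\nabla_6f\ge\gamma W & \text{always}.
\end{array}
\]
No side of the box is longer than $W$. So, in each of these cases, all tests in the descent direction are passed and all tests in the opposite direction fail.

At iteration $0$, all first trial steps are feasible. The first four variables go to their upper bounds, then $w$ goes to $W$, and then $v$ goes to $0$. It follows that $\nu_1^5\le\Delta_1\le W$ and $\nu_1^i\le1$ for $i\ne5$. At iteration $1$, only $w$ moves, from $W$ to $0$. Hence,
\[
x_2=(a_0,a_1,1,1,0,0),\qquad \nu_2^5=\Delta_2=W,\qquad \nu_2^i=cW=1\quad\text{for }i\ne5.
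\]
From now on, $w$ and $v$ stay at zero. As long as no extrapolation is accepted, the ratios among the $\nu_k^i$ do not change. Therefore, the first four variables reproduce the run of Proposition~\ref{prop:four}, which gives (i) and (iii). At $x^*=(0,0,p,p,0,0)$, we have $\nabla_1f=\gamma Cp$, $\nabla_2f=\gamma C(1-p)$, $\nabla_5f>0$ and $\nabla_6f>0$, which gives (ii).
\end{proof}

\subsection{Direct search}
Without extrapolation, no tuning of the problem is needed. Consider \emph{coordinate search}, the basic instance of the schemes in~\cite{GRVZ,LT99}, with a parameter $\gamma\ge0$. If some feasible point $x_k\pm\Delta_ke_i$ has a value less than $f(x_k)-\gamma\Delta_k^2$, then $x_{k+1}$ is any such point and $\Delta_{k+1}\in\{\Delta_k,2\Delta_k\}$. Otherwise, the iteration is unsuccessful, $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.

\begin{theorem}\label{th:ds}
Let $M>\gamma\ge0$, $\Delta_0>0$ and
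\[
f(p,s,t)=M\bigl[s(1+p)+t(2-p)\bigr]\quad\text{on }[0,1]^3.
\]
For almost every starting point, every run of coordinate search has both $(0,0,0)$ and $(1,0,0)$ as limit points.
\end{theorem}

\begin{proof}
Let $x_0=(p_0,s_0,t_0)$ and $\tau_j=2^{-j}\Delta_0$. Until the stepsize falls below $\tau_j$, the iterates lie in the finite set $(x_0+\tau_j\mathbb Z^3)\cap[0,1]^3$. Each move decreases $f$, so there is a first unsuccessful iteration with stepsize $\tau_j$. Let $(p_j,s_j,t_j)$ be the corresponding iterate.

The function $f$ is affine in each variable, with slope at least $M$ in $s$ and in $t$. Hence, $s_j<\tau_j$ and $t_j<\tau_j$ as soon as $\tau_j\le1$. This means that $s_j/\tau_j$ and $t_j/\tau_j$ are the fractional parts of $2^js_0/\Delta_0$ and $2^jt_0/\Delta_0$.

The binary digits of a uniform point of the unit square are independent fair bits, so almost surely every finite pattern of pairs of digits occurs infinitely often. Thus, for almost every $x_0$, the pairs $(s_j,t_j)/\tau_j$ accumulate at both $(1,0)$ and $(0,1)$. The slope of $f$ in $p$ is $M(s_j-t_j)$. It is therefore infinitely often greater than $\gamma\tau_j$, and infinitely often less than $-\gamma\tau_j$. Since the iteration is unsuccessful, $p_j<\tau_j$ in the first case and $p_j>1-\tau_j$ in the second.
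\end{proof}

\section{Finite active-set identification}\label{sec:id}
In Theorems~\ref{th:three} and~\ref{th:six}, each of the variables $s$ and $t$ is degenerate at one endpoint of $X^\star$. We now show that such a point must exist for identification to fail.

In what follows, by a \emph{convex problem} we mean that $f$ is convex and $\nabla f$ is $L$-Lipschitz on all of $\R^n$. In this case, every $x^*\in X^\star$ is a minimizer, and~\cite[Theorem~2.1.5]{Nesterov} gives
\begin{equation}\label{eq:coco}
\frac{\|\nabla f(x)-\nabla f(x^*)\|^2}{2L}\le f(x)-f^*-\nabla f(x^*)^\top(x-x^*)\le f(x)-f^*\qquad\forall x\in[l,u].
\end{equation}

\begin{theorem}\label{th:idR}
Let $\{x_k\}$ be produced by Algorithm~\ref{alg:main} with rule~R, let $x^*\in X^\star$ and let $i\in\Z^+(x^*)$. Then $(x_k)_i=x_i^*$ for all sufficiently large $k$ in each of the following cases:
\begin{itemize}
\item[(i)] $i$ is degenerate at no point of $X^\star$ (in particular, if $\{x_k\}$ converges);
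\item[(ii)] the problem is convex;
\item[(iii)] $n\le2$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $x_i^*=l_i=0$, the case of an upper bound being symmetric. Since $r_k\to0$, Lemma~\ref{lem:block} shows that, for each fixed $\beta>0$ and all large $k$,
\begin{equation}\label{eq:jump}
\nabla_if(x_{k+1})\ge\beta\quad\Longrightarrow\quad(x_{k+1})_i\in\{0,(x_k)_i\}.
\end{equation}

(i) As in~\cite[Proposition~8]{BCLL}, we use the connectedness of $X^\star$. The non-empty sets $\{x\in X^\star:x_i=0\}$ and $\{x\in X^\star:\nabla_if(x)>0\}$ coincide. The first is closed and the second is open in $X^\star$, so both equal $X^\star$. Hence, $(x_k)_i\to0$ and $\liminf_k\nabla_if(x_k)>0$. By~\eqref{eq:jump}, $(x_k)_i$ is eventually constant, and the constant must be zero.

(ii) By~\eqref{eq:coco}, $\nabla f$ is constant on $X^\star$, so (i) applies.

(iii) If $n=1$, then $x^*$ is an isolated stationary point, so $X^\star=\{x^*\}$ and (i) applies. Let $n=2$. We take $i=2$, since the order of the variables will not be used. By (i), it suffices to derive a contradiction from the existence of a limit point with $\nabla_2f=0$. If such a point exists, the sequence does not converge, and so $f(x_k)>f^*$ for all $k$.

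Let $\beta=\nabla_2f(x^*)/2$ and choose indices $k_j\to\infty$ with $x_{k_j}\to x^*$. For large $j$, let $J_j$ be the longest interval of indices ending at $k_j$ on which $\nabla_2f(x_k)\ge\beta$. The first index of $J_j$ tends to infinity. Since the steps vanish, we may assume that the corresponding iterates converge to a point $\bar x$ with $\nabla_2f(\bar x)=\beta$.

Every limit point with $\nabla_2f>0$ has a zero second component, so $\max_{k\in J_j}(x_k)_2\to0$. Thus, $\bar x_2=0$ and $\bar x_1\ne x_1^*$, say $\bar x_1<x_1^*$. Using again that the steps vanish, the whole segment between $\bar x$ and $x^*$ lies in $X^\star$. Hence,
\begin{equation}\label{eq:flat}
f(\xi,0)=f^*\qquad\forall\xi\in[\bar x_1,x_1^*].
\end{equation}

Let $\lambda(\xi)=\nabla_2f(\xi,0)$ and choose $\bar x_1<\xi'<\xi''<x_1^*$ with $\lambda(\xi')<\lambda(\xi'')$. Let $k_j''$ be the first index in $J_j$ with $(x_k)_1\ge\xi''$, and let $k_j'$ be the last earlier index in $J_j$ with $(x_k)_1\le\xi'$. For large $j$ and $k_j'\le k\le k_j''$, we have $(x_k)_1\in[\bar x_1,x_1^*]$. Then~\eqref{eq:flat} and $f(x_k)>f^*$ give $(x_k)_2>0$. By~\eqref{eq:jump}, $(x_k)_2$ has a constant value $s_j>0$ for these $k$, with $s_j\to0$. Using~\eqref{eq:flat} once more,
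\[
\frac{f(x_{k_j'})-f^*}{s_j}\to\lambda(\xi'),\qquad\frac{f(x_{k_j''})-f^*}{s_j}\to\lambda(\xi'').
\]
Since $f(x_k)$ is non-increasing, we get $\lambda(\xi')\ge\lambda(\xi'')$, a contradiction.
\end{proof}

By (i), rule~R reaches $s=t=0$ in finitely many iterations on the problem of Theorem~\ref{th:ds}. So, extrapolation does improve on direct search, as argued in~\cite{BCLL}.

Under rule~T, no additional hypothesis is needed. Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:piT}
\|\pi(x_{k+1})\|_\infty\le c_2r_k\qquad\text{for all }k,
\end{equation}
and a vanishing projected gradient is the classical route to identification~\cite{BM}. Bounds on the identification time are known for several derivative-based methods~\cite{BRZ,Cristofari,NSH}. Here, in the spirit of~\cite[Theorem~5]{BCLL}, we count all the iterations at which identification fails, near all stationary points at once.

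\begin{theorem}\label{th:idT}
Let $\{x_k\}$ be produced by Algorithm~\ref{alg:main} with rule~T. Given $\zeta>0$, let $E_\zeta$ be the set of all $k\ge1$ for which there exist a stationary point $x^*$ and an index $i$ with
\[
|\nabla_if(x^*)|\ge\zeta,\qquad\|x_k-x^*\|\le\frac{\zeta}{2L},\qquad(x_k)_i\ne x_i^*.
\]
Then,
\[
|E_\zeta|\le\frac{4c_2^2(\Phi_0-f_{\min})}{c_1}\,\zeta^{-2}.
\]
In particular, property~(I) holds.
\end{theorem}

\begin{proof}
Let $k\in E_\zeta$ and, by symmetry, assume that $\nabla_if(x^*)\ge\zeta$. Then $x_i^*=l_i<(x_k)_i$ and $\nabla_if(x_k)\ge\zeta/2$. By~\eqref{eq:piT}, $c_2r_{k-1}\ge\zeta/2$, and the bound follows from~\eqref{eq:sum}. If $\{x_k\}_K\to x^*$, then also $\{x_{k+1}\}_K\to x^*$. So, (I) follows by taking $\zeta=|\nabla_if(x^*)|$ for each $i\in\Z^+(x^*)$.
\end{proof}

\section{Convergence and worst-case complexity}\label{sec:conv}
Given $\epsilon>0$, let $K_\epsilon=\{k:\chi(x_k)\ge\epsilon\}$ and let $j_\epsilon\le|K_\epsilon|$ be the first index not in $K_\epsilon$.

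\subsection{Worst-case complexity}
We first check that truncation does not spoil the bounds of~\cite{BCLL}. The estimate of $|K_\epsilon|$ below is in fact smaller by a factor $n$ than the one in~\cite[Theorem~5]{BCLL}.

\begin{theorem}\label{th:wcc}
Under rule~T, for every $\epsilon\in(0,1]$,
\[
|K_\epsilon|\le1+\frac{nc_2^2(\Phi_0-f_{\min})}{c_1}\,\epsilon^{-2},
\]
and $x_{j_\epsilon}$ is produced with $\bigO(n^2\epsilon^{-2})$ function evaluations.
\end{theorem}

\begin{proof}
By~\eqref{eq:piT}, $\chi(x_k)\le\sqrt n\,c_2r_{k-1}$ for $k\ge1$. Together with~\eqref{eq:sum}, this gives the first bound.

If $1\le k<j_\epsilon$ and iteration $k-1$ is unsuccessful, then $r_{k-1}\le\sqrt{n+1}\,\Delta_{k-1}$, so $\epsilon\le(n+1)c_2\Delta_k/\theta$. Successful iterations do not reduce $\Delta_k$. Hence,
\[
\Delta_k\ge\underline\Delta:=\min\Bigl\{\Delta_0,\frac{\theta\epsilon}{(n+1)c_2}\Bigr\}\qquad\forall k<j_\epsilon.
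\]
In each line search, at most two tests fail. Every passed test, except possibly the last one, moves the point by at least $(1-\delta)\nu_k^i\ge(1-\delta)c\underline\Delta$. So, the number of evaluations is at most
\[
1+3nj_\epsilon+\frac{f(x_0)-f_{\min}}{\gamma(1-\delta)^2c^2\underline\Delta^2}=\bigO(n^2\epsilon^{-2}).\qedhere
\]
\end{proof}

\subsection{Convergence of the iterates}
In this subsection, the constants hidden in $\bigO(\cdot)$ may depend on the problem and on the run.

\begin{definition}
Problem~\eqref{prob} has the \emph{KL property} if, for every stationary point $\bar x$, there are $\tau>0$ and a continuous concave function $\varphi:[0,\tau)\to\R$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\tau)$, such that
\begin{equation}\label{eq:KL}
\varphi'\bigl(f(x)-f(\bar x)\bigr)\,\|\pi(x)\|\ge1
\end{equation}
for all feasible $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\tau$.
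\end{definition}

This is the usual KL property of the sum of $f$ and the indicator function of $[l,u]$. It holds when $f$ is real analytic or semialgebraic~\cite{BDL}. When $f$ is quadratic, convex or not, $\varphi$ can be taken as a multiple of the square root~\cite{LP}. Since $X^\star$ is compact and $f=f^*$ on it, a single pair $(\tau,\varphi)$ works on a neighborhood of $X^\star$~\cite[Lemma~6]{BST}, with $\varphi$ of the same form in the quadratic case.

Under rule~R, $\|\pi(x_k)\|$ need not tend to zero, so we apply~\eqref{eq:KL} at a nearby point. Let $\hat x_{k+1}$ be obtained from $x_{k+1}$ by moving each variable blocked at iteration $k$ to the bound in its blocked direction. If $d=\pm e_i$ is a feasible direction at $\hat x_{k+1}$, then $-\nabla f(x_{k+1})^\top d\le c_2r_k$. Hence, by Lemma~\ref{lem:block},
\begin{equation}\label{eq:hat}
\|\hat x_{k+1}-x_{k+1}\|\le\sqrt n\,r_k,\qquad\|\pi(\hat x_{k+1})\|\le c_3r_k,\qquad c_3=\sqrt n\,(c_2+L\sqrt n).
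\end{equation}
In particular, $\hat x_k$ approaches $X^\star$ and $f(\hat x_k)\to f^*$. We also set $h_k=\Phi_k-f^*$, which is positive and decreases to zero.

Our line search counterexamples combine rejection, degeneracy and non-convexity. The next theorem shows that removing any one of the three restores convergence. Once~\eqref{eq:key} below is available, the proof follows the scheme of~\cite{ABS,BST}.

\begin{theorem}\label{th:conv}
Let problem~\eqref{prob} have the KL property, and assume one of the following:
\begin{itemize}
\item[(i)] rule~T is used;
\item[(ii)] rule~R is used and all points of $X^\star$ are non-degenerate;
\item[(iii)] rule~R is used and the problem is convex.
\end{itemize}
Then $\sum_k\|x_{k+1}-x_k\|<\infty$, so $\{x_k\}$ converges to a stationary point. If $f$ is quadratic, the convergence is R-linear and $|K_\epsilon|=\bigO(\log\epsilon^{-1})$ as $\epsilon\to0$.
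\end{theorem}

\begin{proof}
Let $c_4=2nL+\eta$. We first show that, for all large $k$,
\begin{equation}\label{eq:key}
h_{k+1}\le2\bigl(f(\hat x_{k+1})-f^*\bigr)+c_4r_k^2.
\end{equation}
Since $\Delta_{k+1}\le r_k$, this is clear when $\hat x_{k+1}=x_{k+1}$, and so in case (i). By Lemma~\ref{lem:block}, for large $k$, a variable is not blocked if it lies at a bound or stays at a fixed positive distance from both bounds. In case (ii), Theorem~\ref{th:idR} shows that every variable is eventually of one of these two types, so again $\hat x_{k+1}=x_{k+1}$.

In case (iii), fix $x^*\in X^\star$. By Theorem~\ref{th:idR}, for large $k$, every blocked variable $i$ has $\nabla_if(x^*)=0$. Using convexity, \eqref{eq:coco} and~\eqref{eq:hat}, we obtain
\begin{align*}
f(x_{k+1})-f(\hat x_{k+1})&\le\bigl(\nabla f(x_{k+1})-\nabla f(x^*)\bigr)^\top(x_{k+1}-\hat x_{k+1})\\
&\le\sqrt{2nL\bigl(f(x_{k+1})-f^*\bigr)}\;r_k\le\tfrac12\bigl(f(x_{k+1})-f^*\bigr)+nLr_k^2,
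\end{align*}
which gives~\eqref{eq:key}.

By~\eqref{eq:key}, either $h_{k+1}\le2c_4r_k^2$ or $f(\hat x_{k+1})-f^*\ge h_{k+1}/4$. In the second case, \eqref{eq:KL}, \eqref{eq:hat} and concavity give $\varphi'(h_{k+1}/4)\ge1/(c_3r_k)$. In both cases, the concave function $\psi(h)=\varphi(h/4)+\sqrt h$ satisfies $\psi'(h_{k+1})\ge\kappa/r_k$, for a constant $\kappa>0$. By Lemma~\ref{lem:phi},
\[
\psi(h_{k+1})-\psi(h_{k+2})\ge\kappa c_1\frac{r_{k+1}^2}{r_k}\ge\kappa c_1(2r_{k+1}-r_k).
\]
Summing over large $k$ gives $\sum_kr_k<\infty$.

If $f$ is quadratic, then~\eqref{eq:KL} and~\eqref{eq:hat} bound $f(\hat x_{k+1})-f^*$ from above by a multiple of $r_k^2$. By~\eqref{eq:key} and Lemma~\ref{lem:phi}, $h_{k+1}\le c_5(h_k-h_{k+1})$ for a constant $c_5$ and all large $k$. So, $h_k$ and $r_k\le\sqrt{h_k/c_1}$ decay geometrically, and the bound on $|K_\epsilon|$ follows from~\eqref{eq:chi}.
\end{proof}

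Finally, we show that rule~R is never slower on a KL problem than it is on the quadratic problem of Theorem~\ref{th:six}.

\begin{theorem}\label{th:slow}
Let problem~\eqref{prob} have the KL property. Under rule~R,
\[
f(x_k)-f^*=\bigO(k^{-1})\qquad\text{and}\qquad j_\epsilon\le|K_\epsilon|=\bigO(\epsilon^{-1})\quad\text{as }\epsilon\to0.
\]
For every choice of the parameters, these orders are attained on a quadratic problem.
\end{theorem}

\begin{proof}
By concavity, $h\varphi'(h)\le\varphi(h)\le1$ for small $h>0$. So, \eqref{eq:KL} and~\eqref{eq:hat} give $f(\hat x_{k+1})-f^*\le c_3r_k$ for large $k$. Also, $|f(x_{k+1})-f(\hat x_{k+1})|=\bigO(r_k)$ by~\eqref{eq:hat}. Hence, $h_{k+1}=\bigO(r_k)$, and Lemma~\ref{lem:phi} yields $h_k-h_{k+1}\ge\kappa h_{k+1}^2$ for a constant $\kappa>0$. Distinguishing whether or not $h_{k+1}\ge h_k/2$, we get
\[
\frac1{h_{k+1}}-\frac1{h_k}\ge\min\Bigl\{\frac\kappa2,\frac1{h_0}\Bigr\}.
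\]
Therefore, $f(x_k)-f^*\le h_k=\bigO(k^{-1})$. By~\eqref{eq:chi} and Lemma~\ref{lem:phi}, $\sum_{k>N}\chi(x_k)^2=\bigO(h_N)=\bigO(N^{-1})$. Taking $N=\lceil\epsilon^{-1}\rceil$ gives
\[
|K_\epsilon|\le N+1+\bigO(\epsilon^{-2}N^{-1})=\bigO(\epsilon^{-1}).
\]
The last claim follows from Theorem~\ref{th:six}(iii).
\end{proof}

\section{Conclusions}\label{sec:end}
We have shown that the treatment of infeasible trial points affects whether a coordinate derivative-free method converges. With rejection, both coordinate search and the line search method of~\cite{BCLL} can oscillate forever on a quadratic problem. The latter may then miss strictly complementary bounds and need $\Theta(\epsilon^{-1})$ iterations. Its identification property remains valid for convex problems, in dimension at most two, and in the absence of degenerate limit points. With truncation, identification always holds, the iterates converge on KL problems, and the rate is linear on quadratic problems, with the same order of function evaluations in the general case.

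Our examples have non-isolated solutions, which is unavoidable because $X^\star$ is connected. Two questions remain open. The first is whether three variables suffice for every choice of the parameters. The second is whether, under rule~R and the KL property, property~(I) by itself implies convergence of the iterates.

\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.
\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
\bibitem{Audet} C. Audet. Convergence results for generalized pattern search algorithms are tight. \emph{Optim. Eng.}, 5:101--122, 2004.
\bibitem{BCP} J. Bolte, C. W. Combettes, E. Pauwels. The iterates of the Frank--Wolfe algorithm may not converge. arXiv:2202.08711, 2022.
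\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.
\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146:459--494, 2014.
\bibitem{BRZ} I. M. Bomze, F. Rinaldi, D. Zeffiro. Active set complexity of the away-step Frank--Wolfe algorithm. \emph{SIAM J. Optim.}, 30:2470--2500, 2020.
\bibitem{BCLL} A. Brilli, A. Cristofari, G. Liuzzi, S. Lucidi. Complexity results and active-set identification of a derivative-free method for bound-constrained problems. arXiv:2402.10801, 2024.
\bibitem{BKLL} A. Brilli, M. Kimiaei, G. Liuzzi, S. Lucidi. Worst case complexity bounds for linesearch-type derivative-free algorithms. arXiv:2302.05274, 2023.
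\bibitem{BM} J. V. Burke, J. J. Mor\'e. On the identification of active constraints. \emph{SIAM J. Numer. Anal.}, 25:1197--1211, 1988.
\bibitem{Cristofari} A. Cristofari. Active-set identification with complexity guarantees of an almost cyclic 2-coordinate descent method with Armijo line search. arXiv:2103.04891, 2021.
\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente, Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. \emph{Comput. Optim. Appl.}, 72:525--559, 2019.
\bibitem{KLT} T. G. Kolda, R. M. Lewis, V. Torczon. Stationarity results for generating set search for linearly constrained optimization. \emph{SIAM J. Optim.}, 17:943--968, 2007.
\bibitem{LMZ} J. Larson, M. Menickelly, L. Zebiane. A feasible direction method with active-set identification for derivative-free optimization. arXiv:2610.17101, 2026.
\bibitem{LT99} R. M. Lewis, V. Torczon. Pattern search algorithms for bound constrained minimization. \emph{SIAM J. Optim.}, 9:1082--1099, 1999.
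\bibitem{LT10} R. M. Lewis, V. Torczon. Active set identification for linearly constrained minimization without explicit derivatives. \emph{SIAM J. Optim.}, 20:1378--1405, 2010.
\bibitem{LP} G. Li, T. K. Pong. Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.}, 18:1199--1232, 2018.
\bibitem{LS} S. Lucidi, M. Sciandrone. A derivative-free algorithm for bound constrained optimization. \emph{Comput. Optim. Appl.}, 21:119--142, 2002.
\bibitem{LuoTseng} Z.-Q. Luo, P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM J. Optim.}, 2:43--54, 1992.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NSH} J. Nutini, M. Schmidt, W. Hare. ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern? \emph{Optim. Lett.}, 13:645--655, 2019.
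\bibitem{Powell} M. J. D. Powell. On search directions for minimization algorithms. \emph{Math. Program.}, 4:193--201, 1973.
\end{thebibliography}

\end{document}
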